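# Stability of iterative wavelet frame shrinkage: Which duals of a spline frame can be used?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Jiang, and Shen showed that iterative shrinkage with a pair of bi-frame filter banks discretizes a large class of nonlinear diffusions. Their stability theorem, however, is stated for the canonical dual. We ask which duals give a stable iteration, meaning one that is bounded in $\ell_2$ uniformly over the number of steps and over all sufficiently small nonnegative shrinkage weights, chosen separately for each coefficient. We consider undecimated, finitely supported filters, and assume that the analysis bank contains filters of spline type that jointly annihilate only the constants. All tensor-product B-spline framelets qualify. We prove the following. (1) In dimension $d\ge2$, the iteration is stable if and only if the highpass filters satisfy $\hat{\tilde q}_\ell=c_\ell\hat m\hat q_\ell$, with constants $c_\ell>0$ and one positive trigonometric polynomial $\hat m$. (2) In the same dimensions, stability with two or more decomposition levels forces the dual framelets to be positive multiples of the primal ones. (3) Statement (1) is false for $d=1$: the Haar frame has a stable dual for which no inner product makes all steps nonexpansive. We also show that the bi-frame proposed by Dong, Jiang, and Shen for the Perona–Malik equation is unstable in this sense, even for weights that are isotropic and fixed in time.

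## 1. Introduction

Many image restoration algorithms repeat three operations: decompose the image by a wavelet frame, shrink the highpass coefficients, and reconstruct. The frame filters act as difference operators, and this links such algorithms to variational models [2] and to diffusion equations [10]. Dong, Jiang, and Shen [4] developed the second link in great generality. In their framework the analysis filters discretize the gradient, the synthesis filters discretize the divergence, and the shrinkage encodes the diffusivity.

A redundant frame has many duals, and [4] uses this freedom. Its consistency results hold for arbitrary bi-frames, and several of its filter banks are built with different analysis and synthesis filters. Its stability theorem [4, Theorem 4.13], on the other hand, assumes the canonical dual. This leads to the question we study: *for which duals is iterative shrinkage stable?*

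The earlier results that we know of give sufficient conditions. Geppert and Plonka [5] and Hasannasab et al. [7] proved that soft-thresholding followed by the canonical dual is a proximity operator, and hence nonexpansive, for a suitable inner product. Ruthotto and Haber [13] and Alt et al. [1] proved stability of residual networks in which the second filter is the transpose of the first. In each case there is an inner product in which no step increases the norm.

Stability is a much weaker requirement, since single steps may expand as long as their products remain bounded. Even in two-dimensional state spaces, a stable switched linear system need not have a quadratic Lyapunov function [3]. One might therefore expect many further stable duals. We show that, for analysis filters of spline type, the answer depends on the dimension.

First, for $d\ge2$ there are no further stable duals. Under Assumption 2.2, a uniform bound forces a translation invariant inner product in which reconstruction from the highpass bands is the adjoint of decomposition, up to one constant per band (Theorem 2.3). With two or more levels only rescaled tight frames remain, and the only stable finitely supported dual of a tensor-product B-spline tight frame is the frame itself (Corollary 2.4).

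Second, for $d=1$ there are further stable duals, already for the Haar frame (Theorem 5.1). Their stability comes from the total variation and cannot be seen in any inner product (Corollary 5.2).

Finally, the characterization applies to the filter bank designed in [4, Example 2.7] for the Perona–Malik equation. We exhibit isotropic, time independent weights for which its iterates are amplified by at least a constant times the square root of the image width (Proposition 5.3).

Section 2 states the problem and the main theorem. Section 3 shows that the synthesis filters of the spline-type bands share a common factor. Section 4 proves that this factor is symmetric and treats the remaining bands. Section 5 contains the two examples.

## 2. Preliminaries and main ideas

In this section we define stability, describe the filter banks under consideration, and state the characterization.

### 2.1. Iterative shrinkage and stability

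A *filter* is a real, finitely supported sequence $q$ on $\mathbb Z^d$. Its symbol is $\hat q(\omega)=\sum_n q[n]e^{-\mathrm i n\cdot\omega}$, which we also regard as a Laurent polynomial in $z_j=e^{-\mathrm i\omega_j}$. We write $\|\cdot\|$ for the $\ell_2$ norm and $\sigma(u)$ for the sum of the entries of $u$.

Let $q_1,\dots,q_L$ be the highpass analysis filters and $\tilde q_1,\dots,\tilde q_L$ the synthesis filters. For $i=(\ell,n)$ put $w_i=q_\ell[\cdot-n]$ and $\tilde w_i=\tilde q_\ell[\cdot-n]$. In a bi-frame there are also lowpass filters $p,\tilde p$ with
$$\hat{\tilde p}\,\overline{\hat p}+\sum_\ell\hat{\tilde q}_\ell\,\overline{\hat q_\ell}=1. \tag{2.1}$$
Multiplying the $i$th highpass coefficient by $1-\alpha_i$ and reconstructing gives [4, (2.21) and (2.26)]
$$T_\alpha u=u-\sum_i\alpha_i\langle u,w_i\rangle\tilde w_i . \tag{2.2}$$
We take (2.2) as the definition of a step, and use (2.1) only where we say so. Multilevel transforms are included: level $j$ contributes the filters $\hat q_\ell(2^j\omega)\prod_{0\le t<j}\hat p(2^t\omega)$ and their duals.

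**Definition 2.1.** Let $a>0$. The pair of filter banks is *$a$-stable* if there is a constant $C$ such that
$$\|T_{\alpha^k}\cdots T_{\alpha^1}u\|\le C\|u\|$$
for all $u\in\ell_2(\mathbb Z^d)$, all $k$, and all weights $0\le\alpha^j_i\le a$. It is *stable* if it is $a$-stable for some $a>0$.

Soft-thresholding with arbitrary thresholds produces exactly the trajectories of (2.2) with weights in $[0,1]$. The difference of two trajectories with the same thresholds also obeys (2.2) with such weights. Thus $1$-stability is equivalent to a uniform bound, and to a uniform Lipschitz bound, for iterated soft-thresholding with adaptive thresholds. Since the filters are finite, instability on $\mathbb Z^d$ means that no bound independent of the image size exists.

### 2.2. Filter banks of spline type

We say that $q$ is of *spline type* if $\hat q$ is a monomial times a product of factors $1-\zeta z^\gamma$, with $|\zeta|=1$ and $\gamma\in\mathbb Z^d\setminus\{0\}$.

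**Assumption 2.2.** All $q_\ell$ and $\tilde q_\ell$ are nonzero, and $\hat q_\ell(0)=0$. There is a set $\mathcal L\subset\{1,\dots,L\}$ such that

1. $q_\ell$ is of spline type for $\ell\in\mathcal L$;
2. a sequence on $\mathbb Z^d$, of any growth, that is orthogonal to all $w_{\ell,n}$ with $\ell\in\mathcal L$ is constant.

We call $w_{\ell,n}$ *basic* if $\ell\in\mathcal L$. By linear duality, condition 2 says that every finitely supported sequence with sum zero is a finite combination of basic vectors.

The assumption holds for every bank that contains the two-point differences along all coordinate axes. It also holds for the tensor-product B-spline framelets of Ron and Shen [11]. Indeed, their univariate factors are monomial multiples of $(1-z)^j(1+z)^{k-j}$, $0\le j\le k$, and their highpass filters span all sequences with sum zero on a cube. The bands outside $\mathcal L$ and the synthesis filters need no special form.

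### 2.3. Main results

**Theorem 2.3.** *Let $d\ge2$ and let Assumption 2.2 hold. The pair of filter banks is stable if and only if there are constants $c_\ell>0$ and a filter $m$, with $\hat m>0$ on $\mathbb R^d$ and $\hat m(0)=1$, such that*
$$\tilde q_\ell=c_\ell\,m*q_\ell,\qquad 1\le\ell\le L. \tag{2.3}$$
*In this case it is $a$-stable exactly when $a\,\hat m\sum_\ell c_\ell|\hat q_\ell|^2\le2$ everywhere. Every step is then nonexpansive in the norm $\langle M^{-1}u,u\rangle^{1/2}$, where $Mu=m*u$.*

For $\hat p(0)=1$, the refinable function and the framelets are defined by $\hat\phi(\omega)=\prod_{j\ge1}\hat p(2^{-j}\omega)$ and $\hat\psi_\ell(2\omega)=\hat q_\ell(\omega)\hat\phi(\omega)$, and likewise for the duals.

**Corollary 2.4.** *Let $d\ge2$, let Assumption 2.2 hold, and let $\hat p(0)=\hat{\tilde p}(0)=1$. Suppose that shrinkage with two or more levels is stable.*

1. *The framelets satisfy $\tilde\psi_\ell=c_\ell\psi_\ell$ with $c_\ell>0$. Hence, if they generate bi-frames of $L_2(\mathbb R^d)$, the functions $\sqrt{c_\ell}\,\psi_\ell$ generate a tight frame.*
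2. *If the analysis bank is a tensor-product B-spline tight frame of [11] and (2.1) holds, then $\tilde p=p$ and $\tilde q_\ell=q_\ell$ for all $\ell$.*

### 2.4. Main ideas

Think of $u$ as a temperature and of $M^{-1}u$ as the heat content. Switching the weights on in a region equalizes its temperature. When $d\ge2$, two large regions can be joined by a wire of negligible volume. By many such contacts, they can exchange their temperatures with almost no loss.

Stability then forbids any cyclic process that yields net work. Since every local pattern can be written and erased reversibly, the work needed to write it is a Lyapunov function. This work is a quadratic form, and we show that it equals $\langle M^{-1}u,u\rangle$, with $M^{-1}$ as its polarization. Thus $M$ is symmetric.

The exchange procedure is the counterflow scheme described by Mishchenko and Pshenichka [9]. Defining an energy by the work needed to reach a state goes back to thermodynamics and, in systems theory, to Willems [14]. We prove everything that we use from these ideas.

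## 3. The common factor

This section proves (2.3) for $\ell\in\mathcal L$, without the positivity of $c_\ell$ and $\hat m$. Throughout sections 3 and 4.1–4.3, the pair is $a$-stable with constant $C$.

### 3.1. An invariant norm

Following Rota and Strang [12], let $N(u)=\sup\|Tu\|$, where $T$ runs over the identity and all products in Definition 2.1. Then $N$ is a norm, $\|u\|\le N(u)\le C\|u\|$, and $N(T_\alpha u)\le N(u)$ for all admissible weights.

**Lemma 3.1.** *Let $E$ be a set of indices such that the $w_i$, $i\in E$, are linearly independent. If $f\in\ell_2$ is orthogonal to these vectors and $v$ is a finite combination of the $\tilde w_i$, $i\in E$, then*
$$N(f)\le N(f+v).$$

*Proof.* We may assume that $E$ is finite. Let $Au=\sum_{i\in E}\langle u,w_i\rangle\tilde w_i$, so that $T=I-aA$ is an admissible step. For $t>0$, the identity $(1+t)u=(u+taAu)+tTu$ gives $N(u)\le N(u+taAu)$. By independence there is $g\in\ell_2$ with $Ag=v$. Take $u=f+g/(ta)$ and let $t\to\infty$. ∎

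In particular $\|f\|\le C\|f+v\|$. This inequality extends to complex $f$ and $v$ by taking real and imaginary parts. Note that the shifts of a single nonzero filter are always linearly independent.

**Lemma 3.2.** *For nonzero $q_\ell$ and $\tilde q_\ell$, the symbols $\hat q_\ell$ and $\hat{\tilde q}_\ell$ have the same real zeros. If $d=1$, the multiplicities also agree.*

*Proof.* Transposition interchanges the two banks and preserves stability. It therefore suffices to exclude the following case: at some $\omega$, $\hat{\tilde q}_\ell$ vanishes to order exactly $k\ge0$ and $\hat q_\ell$ vanishes to higher order, where $k=0$ or $d=1$.

Let both filters be supported in $[-r,r]^d$, and put
$$Q=[-H,H]^d,\qquad J[n]=e^{\mathrm i\omega\cdot n}(H^2-n_1^2)^k .$$
By Taylor's formula, $\tilde q_\ell*J$ is $e^{\mathrm i\omega\cdot n}$ times a polynomial in $n_1$ of degree $k$, whose leading coefficient is nonzero and independent of $H$. Hence $\tilde q_\ell*J$ is orthogonal to every $w_{\ell,n}$.

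Let $f$ be its restriction to $Q+[-r,r]^d$, and let $v=\tilde q_\ell*(J1_Q)$. Then $f\perp w_{\ell,n}$ for $n\in Q$, and $v$ is a combination of the corresponding $\tilde w_{\ell,n}$. We have $\|f\|^2\ge cH^{2k+d}$ with $c>0$. On the other hand, $f-v$ is supported on $O(H^{d-1})$ points near $\partial Q$, where it is $O(H^k)$. For large $H$ this contradicts Lemma 3.1. ∎

### 3.2. Projection to one dimension

For an integer $K$, let
$$\pi(n)=n_1+Kn_2+\dots+K^{d-1}n_d,\qquad q^\flat[x]=\sum_{\pi(n)=x}q[n].$$
The map $q\mapsto q^\flat$ respects convolution. If $K$ is large, $\pi$ is injective on any prescribed cube, and filters supported there are determined by their projections. We use $(x,y)=(\pi(n),n_2,\dots,n_d)$ as new coordinates on $\mathbb Z^d$.

**Lemma 3.3.** *The one-dimensional pair $\{q^\flat_\ell\}$, $\{\tilde q^\flat_\ell\}$ is $a$-stable with constant $C$.*

*Proof.* Let $v$ be finitely supported on $\mathbb Z$. Apply a product of steps, with weights independent of $y$, to $v[x]1_{[1,H]^{d-1}}[y]$. For $y$ in the cube and outside a boundary layer of fixed width, the result is the corresponding one-dimensional product applied to $v$. Divide the stability bound by $H^{(d-1)/2}$ and let $H\to\infty$. ∎

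**Proposition 3.4.** *Let $d\ge2$ and let Assumption 2.2 hold. There are constants $c_\ell\ne0$ and a filter $m$, with $\hat m(0)=1$ and $\hat m$ free of real zeros, such that $\tilde q_\ell=c_\ell m*q_\ell$ for $\ell\in\mathcal L$.*

*Proof.* Choose $K$ so that $\pi$ is injective on a cube that contains the supports of the filters, their unit shifts and their pairwise convolutions, as well as $0$ and the exponents $\gamma$ of the spline-type factors. For $\ell\in\mathcal L$, all nonzero roots of $q^\flat_\ell$ then lie on the unit circle. By Lemmas 3.2 and 3.3,
$$\tilde q^\flat_\ell=m_\ell*q^\flat_\ell,$$
where $m_\ell$ is a filter with $\hat m_\ell\neq0$ everywhere. Convolution by $m_\ell$ is an invertible operator $M_\ell$ on $\ell_2(\mathbb Z)$.

*We claim that $m_k$ is proportional to $m_\ell$ if $k,\ell\in\mathcal L$ and $q^\flat_\ell$ does not divide $q^\flat_k$.* Fix $x$ with $q_k^\flat[-x]=0$. Consider the vector $w^\flat_{k,x}$ together with all $w^\flat_{\ell,n}$ that vanish at $0$. These vectors are linearly independent and orthogonal to $\delta_0$. By Lemma 3.1, $\delta_0$ is not in the closed span of their duals. Hence some $\varphi\ne0$ in $\ell_2(\mathbb Z)$ is orthogonal to all those duals.

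On each of the half-lines $n\ge1$ and $n\le-1$, the sequence $M_\ell^{\top}\varphi$ solves the linear recurrence given by $q^\flat_\ell$. The characteristic roots are unimodular, so a square summable solution vanishes. Thus $M_\ell^{\top}\varphi$ is a nonzero multiple of $\delta_0$. The relation $\varphi\perp\tilde w^\flat_{k,x}$ now says that
$$\eta:=M_\ell^{-1}M_kq_k^\flat$$
vanishes at $-x$.

Since $x$ was arbitrary, $\eta$ is supported in the support of $q_k^\flat$. Also $\hat m_\ell\hat\eta=\hat m_k\hat q^\flat_k$, so $\eta$ has all the roots of $q^\flat_k$, with multiplicity. Therefore $\eta$ is a scalar multiple of $q_k^\flat$, which proves the claim.

The $q^\flat_\ell$, $\ell\in\mathcal L$, generate the ideal $(1-z)$. If they all divided one another, each would be a monomial multiple of $1-z$. Each $q_\ell$ would then be a monomial multiple of $1-z_1$, contrary to Assumption 2.2 with $d\ge2$. So they fall into at least two classes under mutual divisibility. The claim links any two filters from different classes, and hence all $m_\ell$ are proportional.

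With $c_\ell=\hat m_\ell(0)$ we obtain $c_k\tilde q^\flat_\ell*q_k^\flat=c_\ell\tilde q^\flat_k*q^\flat_\ell$. By the choice of $K$, the same identity holds on $\mathbb Z^d$. The rational function $m=\tilde q_\ell/(c_\ell q_\ell)$ is therefore independent of $\ell\in\mathcal L$. By Assumption 2.2, both $(1-z_1)m$ and $(1-z_2)m$ are Laurent polynomials, so $m$ is one too. From $m^\flat=m_\ell/c_\ell$ we get $\hat m(0)=1$.

Finally, if $\hat m(\omega)=0$, Lemma 3.2 gives $\hat q_\ell(\omega)=0$ for all $\ell\in\mathcal L$. Then $e^{\mathrm i\omega\cdot n}$ is constant by Assumption 2.2, which contradicts $\hat m(0)=1$. ∎

## 4. Symmetry of the common factor

We now show that stability makes $m$ symmetric and determines the remaining synthesis filters. We assume $d\ge2$ and Assumption 2.2, and take $m$ from Proposition 3.4.

Choose $K$ so that $\pi$ is injective on a cube, centered at $0$, that contains the supports of all $q_\ell$, $\tilde q_\ell$, $m$, and $m*q_\ell$. We work in the coordinates $(x,y)$. Choose $r$ so that

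- the filters $q_\ell$, $\tilde q_\ell$, $m$ are supported in $[-r,r]^d$;
- for each coordinate vector $e$, the difference $\delta_e-\delta_0$ is a combination of basic vectors supported in $[-r,r]^d$.

Put $s=4r+1$ and $P=3s$, and let $X$ be the space of real sequences on $\mathbb Z_P=\mathbb Z/P\mathbb Z$. The projected filters act on $X$ by periodic convolution, and we keep the notation $M$, $w_i$, $\tilde w_i$, $T_\alpha$ there. The operator $M$ is invertible. Both $M$ and $T_\alpha$ fix the constant $\mathbf 1$ and preserve $\sigma$; for $T_\alpha$ this uses Lemma 3.2. An *arc* is a set of at least $s$ consecutive residues, possibly all of $\mathbb Z_P$.

### 4.1. Contact between copies

Let $H$ be a multiple of $P$, and let $Q_b=[bH,(b+1)H)\times[0,H)^{d-1}$ for $1\le b\le\nu$. For $\mathbf u=(u_1,\dots,u_\nu)\in X^\nu$, let $\Lambda\mathbf u$ equal $u_b[x\bmod P]$ on $Q_b$ and $0$ outside these cubes. Define
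$$N_\nu(\mathbf u)=\limsup_{H\to\infty}\,(P/H^d)^{1/2}N(\Lambda\mathbf u).$$
Then $\|\mathbf u\|\le N_\nu(\mathbf u)\le C\|\mathbf u\|$, with $C$ independent of $\nu$.

We write $f\approx g$ if $f-g$ is bounded uniformly in $H$ and supported on $O(H^{d-1})$ points. Such differences do not affect the limit. Letting $M$ and $T_\alpha$ act on every component, and extending the weights periodically in $x$, we have $M\Lambda\mathbf u\approx\Lambda M\mathbf u$ and $T_\alpha\Lambda\mathbf u\approx\Lambda T_\alpha\mathbf u$. In particular, $T_\alpha$ does not increase $N_\nu$.

**Lemma 4.1.** *Let $B$ be an arc, $\mathcal B\subset\{1,\dots,\nu\}$, and $\theta\in\mathbb R$. Suppose that $u_b=\theta$ on $B$ for all $b\in\mathcal B$. Let $\rho_b$ be supported in $B$, with $\rho_b=0$ for $b\notin\mathcal B$ and $\sum_b\sigma(\rho_b)=0$. Then*
$$N_\nu(\mathbf u)\le N_\nu(\mathbf u+M\boldsymbol\rho).$$

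*Proof.* Identify $B$ with an interval of integers, and choose $x_0$ with $[x_0-2r,x_0+2r]\subset B$. By subtracting multiples of shifts of one $q_\ell^\flat$, $\ell\in\mathcal L$, we can cancel the entries of $\rho_b$ one at a time from both ends, until the support lies in $[x_0-r,x_0+r]$. What remains is $\sigma(\rho_b)\delta_{x_0}$ plus a combination of differences of neighbors in this interval. By the choice of $r$, it follows that
$$\rho_b-\sigma(\rho_b)\delta_{x_0}$$
is a combination of projected basic vectors supported in $B$.

Lift this combination to $\mathbb Z^d$ by summing over all shifts in $y$ and all shifts by multiples of $P$ in $x$, and keep only the terms supported in $Q_b$. Since $\pi$ is injective on the support of each filter, all these terms are supported in $Q_b\cap\{x\bmod P\in B\}$. Summing over $b\in\mathcal B$ gives
$$\Lambda\boldsymbol\rho\approx v'+v''.$$
Here $v'$ is the combination just constructed, and $v''$ equals $\sigma(\rho_b)$ on the slices $Q_b\cap\{x\equiv x_0\}$ and $0$ elsewhere.

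Let $\Gamma$ be the union of these slices, for $b\in\mathcal B$, and the segment $\{(x,0):H\le x<(\nu+1)H\}$. The set $\Gamma$ is connected and $\sigma(v'')=0$. Hence $v''$ is a combination of differences of neighbors in $\Gamma$, and therefore of basic vectors supported in $\Gamma+[-r,r]^d$.

Let $f$ be $\Lambda\mathbf u$, redefined to be $\theta$ on $\Gamma+[-r,r]^d$. This changes only points near the boundaries of the cubes and $O(H)$ points near the segment. Because $d\ge2$, we have $f\approx\Lambda\mathbf u$.

Now $v=v'+v''$ is a combination of basic vectors on whose supports $f$ is constant, so they are orthogonal to $f$. After discarding some of them, we may assume that they are linearly independent. By Proposition 3.4, $Mv$ is a combination of their duals. Lemma 3.1 gives $N(f)\le N(f+Mv)$, and $f+Mv\approx\Lambda(\mathbf u+M\boldsymbol\rho)$. ∎

We draw two consequences. First, suppose that $\rho$ is supported in $B$ and $M\rho=0$ on $B$. Lemma 4.1 with $\mathbf u=(M\rho,-M\rho)$ and $\boldsymbol\rho=(-\rho,\rho)$ gives $\rho=0$. Thus the principal submatrix of $M$ on $B$ is invertible, and there is a unique $\rho_B$ supported in $B$ such that
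$$h_B:=M\rho_B\quad\text{equals }1\text{ on }B .$$
Second, the number $\kappa_B:=\sigma(\rho_B)=\sigma(h_B)$ is nonzero. Otherwise Lemma 4.1 would give $N_1(h_B)\le N_1(0)$.

It follows that every $u\in X$ can be written uniquely as
$$u=\Pi_Bu+M\rho,$$
where $\Pi_Bu$ is constant on $B$, $\rho$ is supported in $B$, and $\sigma(\rho)=0$. The projection $\Pi_B$ fixes $\mathbf 1$ and preserves $\sigma$. Let $\theta_B(u)$ be the value of $\Pi_Bu$ on $B$.

By Lemma 4.1, neither of the following operations increases $N_\nu$:

- **(a)** applying $\Pi_B$ to one component;
- **(b)** for two components that are constant on $B$, adding a multiple of $h_B$ to each, so that both values on $B$ become their mean.

### 4.2. Reversible exchange

Call a matrix a *mixing* if it is a product of matrices, each of which replaces two coordinates by their mean. The next lemma is the counterflow scheme of [9].

**Lemma 4.2.** *Split $gk$ coordinates into $g$ blocks of size $k$, and let $\varpi$ be a permutation of the blocks. There are mixings $D_k$ such that $\|D_k\chi-\varpi\chi\|=o(1)\|\chi\|$ as $k\to\infty$, uniformly over the vectors $\chi$ that are constant on each block.*

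*Proof.* Mixings are contractions, so it suffices to treat a transposition. By linearity, we may assume that the two blocks have values $1$ and $0$. Average coordinate $i$ of the first block with coordinate $j$ of the second, for all $(i,j)$ in lexicographic order. The resulting common values satisfy
$$t_{i,j}=\tfrac12(t_{i,j-1}+t_{i-1,j}),\qquad t_{i,0}=1,\quad t_{0,j}=0 .$$
Thus $t_{i,j}$ is the probability that a fair coin shows $j$ heads before $i$ tails. The final values are $t_{i,k}$ in the first block and $t_{k,j}=1-t_{j,k}$ in the second. By the law of large numbers, $k^{-1}\sum_{i\le k} t_{i,k}^2\to0$. ∎

For an arc $B$ and $|\zeta|=1$, define an operator on the complexification of $X$ by
$$R_B(\zeta)u=\Pi_Bu+(\zeta-1)\theta_B(u)h_B .$$
It rotates the value on $B$ by the factor $\zeta$, and $R_B(1)=\Pi_B$.

**Proposition 4.3.** *Every finite product of admissible steps $T_\alpha$ and operators $R_B(\zeta)$ has norm at most $C$.*

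*Proof.* For a $\nu\times\nu$ mixing $D$, define $\mathbf R_{B,D}$ on $X^\nu$ by
$$(\mathbf R_{B,D}\mathbf u)_b=\Pi_Bu_b+\big((D-I)\boldsymbol\theta\big)_b\,h_B,\qquad \boldsymbol\theta=(\theta_B(u_b))_{b=1}^\nu .$$
It is a composition of operations (a) and (b). Hence all products of such operators and of steps $T_\alpha$ have Euclidean norm at most $C$. The same holds after complexification.

By continuity, we may assume that the finitely many $\zeta$ in the given product $T$ are $g$th roots of unity. Let $\nu=gk$, and let $\chi$ be the unit vector that equals $\nu^{-1/2}e^{2\pi\mathrm ij/g}$ on block $j$. Each $\zeta\chi$ is obtained from $\chi$ by permuting the blocks. Lemma 4.2 gives mixings $D$ with $\|D\chi-\zeta\chi\|\to0$ as $k\to\infty$, and
$$\mathbf R_{B,D}(\chi\otimes u)=\chi\otimes R_B(\zeta)u+\theta_B(u)\,(D\chi-\zeta\chi)\otimes h_B .$$
Replace each $R_B(\zeta)$ in $T$ by the corresponding $\mathbf R_{B,D}$. The resulting operator has norm at most $C$ and maps $\chi\otimes u$ to $\chi\otimes Tu+o(1)$. Letting $k\to\infty$ gives $\|Tu\|\le C\|u\|$. ∎

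### 4.3. The quadratic energy

We consider two kinds of moves in $X$.

- A *free move* applies an admissible $T_\alpha$ or a projection $\Pi_B$. Its cost is $0$.
- A *heating* applies to a vector $u$ that has a constant value $\theta$ on an arc $B$. It replaces $u$ by $u+\tau h_B$, where $\tau\in\mathbb R$. Its cost is $\kappa_B((\theta+\tau)^2-\theta^2)$.

**Lemma 4.4.** *Every finite sequence of moves that leads from $0$ to $0$ has nonnegative total cost.*

*Proof.* Replace each heating by $R_B(e^{\mathrm i\varepsilon\tau})$, keep the free moves, and apply these operators successively to $\mathbf 1$. We claim that at each stage the result is
$$\mathbf 1+\mathrm i\varepsilon u+\varepsilon^2v+O(\varepsilon^3),$$
where $u$ is the current state and $-2\sigma(v)$ is the cost so far. Free moves preserve this form, because they fix $\mathbf 1$ and preserve $\sigma$. For a heating, expansion in $\varepsilon$ gives
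$$\mathbf 1+\mathrm i\varepsilon(u+\tau h_B)+\varepsilon^2\Big(\Pi_Bv-\big(\tau\theta+\tfrac12\tau^2\big)h_B\Big)+O(\varepsilon^3).$$
Since $\sigma(h_B)=\kappa_B$, the claim follows.

At the end apply $\Pi_{\mathbb Z_P}$, which replaces a vector by its mean. If the total cost is $c$, the whole product has the eigenvector $\mathbf 1$ with eigenvalue
$$1-\frac{c\,\varepsilon^2}{2P}+O(\varepsilon^3).$$
Its powers are bounded by Proposition 4.3. Hence $c\ge0$. ∎

The next lemma shows that heatings can produce any pattern outside one short arc.

**Lemma 4.5.** *Let $J=P-s$. There are arcs $\mathbb Z_P=B_0\supset B_1\supset\dots\supset B_J$, with $|B_j|=P-j$, such that the vectors $h_j:=h_{B_j}$ form a basis of*
$$V=\{u\in X: u\text{ is constant on }B_J\}.$$

*Proof.* We first show that every arc $B$ with more than $s$ points has an endpoint at which $\rho_B\ne0$. For $B=\mathbb Z_P$ we have $\rho_B=\mathbf 1$, and any point will do. Let $B=[1,k]$ with $k<P$, and suppose that $\rho_B[1]=\rho_B[k]=0$. Then $\rho_B$ and $\rho_B[\cdot+1]$ are both supported in the arc $[1,k-1]$, and $M$ maps both to vectors equal to $1$ there. By uniqueness they coincide. So $\rho_B$ is constant and hence zero, which is absurd.

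Obtain $B_j$ from $B_{j-1}$ by deleting such an endpoint. If $h_j$ were constant on $B_{j-1}$, uniqueness would give $\rho_{B_j}=\rho_{B_{j-1}}$, which is false at the deleted point. All of $h_0,\dots,h_{j-1}$ are constant on $B_{j-1}$, so the $h_j$ are linearly independent. They lie in $V$, which has dimension $J+1$. ∎

**Proposition 4.6.** *The filter $m$ is even. For every $1\le\ell\le L$ there is $c_\ell>0$ with $\tilde q_\ell=c_\ell m*q_\ell$.*

*Proof.* Write $\kappa_j=\kappa_{B_j}$, and define a symmetric bilinear form on $V$ by
$$\mathcal E(h_j,h_k)=\kappa_{\max(j,k)} .$$
A vector $u=\sum_j\tau_jh_j$ is reached from $0$ by adding $\tau_0h_0,\dots,\tau_Jh_J$ in this order. Each addition is a heating, and the total cost is
$$\sum_j\kappa_j\Big(\tau_j^2+2\tau_j\sum_{k<j}\tau_k\Big)=\mathcal E(u,u).$$
The reverse process leads from $u$ to $0$ at cost $-\mathcal E(u,u)$. Lemma 4.4 therefore gives
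$$\mathcal E(Tu,Tu)\le\mathcal E(u,u)\qquad\text{whenever $T$ is a free move and }u,\,Tu\in V. \tag{4.1}$$
Directly from the definition, and since $h_0=\mathbf 1$,
$$\mathcal E(u,\mathbf 1)=\sigma(u),\qquad \mathcal E(u,h_J)=\kappa_J\,u|_{B_J}. \tag{4.2}$$

Let $F=\mathbb Z_P\setminus B_J$. Fix $x\in F$ and put $B=\mathbb Z_P\setminus\{x\}$. If $v\in V$ satisfies $(M^{-1}v)[x]=0$ and $\sigma(v)=0$, then $\Pi_B(\delta_x+tv)=\delta_x$ for every $t\in\mathbb R$. By (4.1), $\mathcal E(\delta_x,v)=0$. Consequently there are numbers $\beta,\beta'$ such that
$$\mathcal E(\delta_x,v)=\beta\,(M^{-1}v)[x]+\beta'\sigma(v),\qquad v\in V.$$
Take $v=h_J$. Then $M^{-1}v=\rho_{B_J}$ vanishes at $x$, and $\sigma(v)=\kappa_J\ne0$, so (4.2) gives $\beta'=0$. Taking $v=\mathbf 1$ then gives $\beta=1$. Thus
$$\mathcal E(u,v)=\langle u,M^{-1}v\rangle\qquad\text{for all $u,v$ supported in }F. \tag{4.3}$$

The left side of (4.3) is symmetric. Since $F$ consists of $2s$ consecutive residues, $F-F=\mathbb Z_P$. The circulant matrix $M^{-1}$ is therefore symmetric, and so is $M$. As $P>2r+1$, the filter $m^\flat$ is even. By the choice of $K$, so is $m$.

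Now fix any $\ell$ and let $i=(\ell,0)$. By rotating the arcs of Lemma 4.5, we may take $F$ to be any set of $2s$ consecutive residues containing $[-r,r]$. Then $w_i$ and $\tilde w_i$ are supported in $F$. Apply (4.1) to the step whose only nonzero weight is $\alpha_i$, and let $\alpha_i\to0$. By (4.3),
$$\langle u,w_i\rangle\,\langle u,M^{-1}\tilde w_i\rangle\ge0\qquad\text{for all $u$ supported in }F .$$
Since $w_i\neq0$, it follows that $M^{-1}\tilde w_i=c_\ell w_i$ on $F$, for some $c_\ell\ge0$. The constant is determined on the support of $w_i$, so it does not depend on $F$. The possible sets $F$ cover $\mathbb Z_P$, and hence $\tilde w_i=c_\ell Mw_i$ in $X$.

Both sides come from filters supported in $[-2r,2r]$, and $P>4r+1$. So $\tilde q^\flat_\ell=c_\ell m^\flat*q_\ell^\flat$ on $\mathbb Z$. By the choice of $K$, we get $\tilde q_\ell=c_\ell m*q_\ell$. Finally, $c_\ell\ne0$ because $\tilde q_\ell\ne0$. ∎

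### 4.4. Proofs of the main results

*Proof of Theorem 2.3.* Suppose that the pair is stable. Propositions 3.4 and 4.6 give (2.3), with $\hat m$ real, free of zeros, and equal to $1$ at the origin. Hence $\hat m>0$.

Conversely, assume (2.3), and put $c_i=c_\ell$ for $i=(\ell,n)$. Then
$$M^{-1/2}T_\alpha M^{1/2}=I-M^{1/2}\Big(\sum_i\alpha_ic_i\,w_i\otimes w_i\Big)M^{1/2}.$$
This operator is self-adjoint. For $0\le\alpha_i\le a$, its spectrum lies in $[1-a\mu,1]$, where $\mu=\max\big(\hat m\sum_\ell c_\ell|\hat q_\ell|^2\big)$. If $a\mu\le2$, every step is nonexpansive in the stated norm, and we may take $C^2=\max\hat m/\min\hat m$. If $a\mu>2$, the step with $\alpha_i\equiv a$ is a Fourier multiplier with unbounded powers. ∎

*Proof of Corollary 2.4.* The multilevel bank satisfies Assumption 2.2 with the same set $\mathcal L$. Applying (2.3) on the first two levels, and cancelling $\hat q_\ell(2\omega)$, gives
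$$c_\ell\,\hat m(2\omega)\hat{\tilde p}(\omega)=c'_\ell\,\hat m(\omega)\hat p(\omega).$$
Setting $\omega=0$ shows that $c'_\ell=c_\ell$. The infinite product now telescopes to $\hat{\tilde\phi}=\hat\phi/\hat m$, and therefore $\tilde\psi_\ell=c_\ell\psi_\ell$. For a bi-frame, the reconstruction formula then expresses $\|f\|^2$ as the sum of the squared coefficients of $f$ in the system generated by the $\sqrt{c_\ell}\,\psi_\ell$. This proves part 1.

In part 2, $p$ is a monomial times powers of the factors $1+z_j$. None of these divides $m(z_1^2,\dots,z_d^2)$, because $\hat m>0$. So $m(z_1^2,\dots,z_d^2)$ divides $m(z)$. Comparing the widths of the supports shows that $m$ is a monomial, and hence $m=\delta_0$. Thus $\tilde p=p$ and $\tilde q_\ell=c_\ell q_\ell$.

By (2.1) and the tight frame identity, $\sum_\ell(c_\ell-1)|\hat q_\ell|^2=0$. The functions $|\hat q_\ell|^2$ are distinct tensor-product Bernstein polynomials in the variables $\sin^2(\omega_j/2)$, so they are linearly independent. Hence $c_\ell=1$. ∎

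**Remark 4.7.**

1. Two levels are needed in Corollary 2.4. Given a tight frame filter bank and a small $\epsilon>0$, put $\hat{\tilde q}_\ell=(1+\epsilon|\hat p|^2)\hat q_\ell$ and $\hat{\tilde p}=(1-\epsilon+\epsilon|\hat p|^2)\hat p$. These filters satisfy (2.1), and they satisfy (2.3) after normalization.
2. Theorem 2.3 concerns all admissible weights. It does not exclude that one particular shrinkage function behaves well with a dual that violates (2.3).
3. The spline-type condition is used only in Proposition 3.4. We do not know whether it can be removed.

## 5. Examples and comparisons

This section shows that the restriction $d\ge2$ is necessary, and then measures the instability of a filter bank from [4].

### 5.1. Stable duals in one dimension

The following proof combines a total variation estimate of the kind introduced by Harten [6] with the Krein–Lax argument for symmetrizable operators [8]. We denote by $m^{-1}$ the convolution inverse of $m$, which is summable when $\hat m$ has no real zeros.

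**Theorem 5.1.** *Let $d=L=1$, $q=\frac12(\delta_0-\delta_1)$, and $\tilde q=m*q$, where $\hat m$ has no real zeros. Suppose that*
$$m[n-1]-2m[n]+m[n+1]\ge0\quad(n\ne0),\qquad 2m[0]-m[1]-m[-1]\le4 .$$
*Then the pair is $1$-stable, with $C^2=\|m\|_1\|m^{-1}\|_1$.*

*Proof.* Let $(Wu)[n]=\langle u,w_n\rangle$, so that $T_\alpha=I-MW^{\top}\alpha W$, where $\alpha$ is regarded as a diagonal matrix. The matrix $A=WMW^{\top}$ has entries
$$A[n,k]=-\tfrac14\big(m[n-k-1]-2m[n-k]+m[n-k+1]\big).$$
Its rows and columns sum to zero, its off-diagonal entries are nonpositive, and its diagonal entries are at most $1$. Hence $I-A\alpha$ and $I-A^{\top}\alpha$ have nonnegative entries and column sums $1$, so they are contractions on $\ell_1$. Moreover,
$$WT_\alpha=(I-A\alpha)W,\qquad WM^{\top}T_\alpha^{\top}=(I-A^{\top}\alpha)WM^{\top}.$$
Since $W$ commutes with $M^\top$, every product $T$ of steps satisfies
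$$\|WTu\|_1\le\|Wu\|_1,\qquad\|WT^{\top}u\|_1\le C^2\|Wu\|_1 .$$

Let $G=T^{\top}T$, and let $u$ be finitely supported with $\|u\|=1$. Finitely supported sequences satisfy $\|v\|_\infty\le2\|Wv\|_1$. Jensen's inequality for the spectral measure of $G$ gives
$$\|Tu\|^{2n}\le\langle G^nu,u\rangle\le2\|WG^nu\|_1\|u\|_1\le2C^{2n}\|Wu\|_1\|u\|_1 .$$
Take $n$th roots and let $n\to\infty$. ∎

**Corollary 5.2.** *Let $\hat p=(1+z)/2$ and $\hat q=(1-z)/2$ be the Haar filters, and put*
$$\hat{\tilde p}=\hat p\,(1-\hat p|\hat q|^2),\qquad\hat{\tilde q}=\hat q\,(1+\hat p|\hat p|^2).$$
*This pair satisfies (2.1) and is $1$-stable with $C^2=8/3$. However, for no $a>0$ is there an inner product on the finitely supported sequences in which all steps with weights in $[0,a]$ are nonexpansive.*

*Proof.* Identity (2.1) follows from $|\hat p|^2+|\hat q|^2=1$. Here
$$m=\tfrac18(\delta_{-1}+11\delta_0+3\delta_1+\delta_2).$$
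Its second differences at $n=-2,\dots,3$ are $\frac18(1,9,-18,6,1,1)$, and they vanish elsewhere. Also $\|m\|_1=2$, and the Neumann series gives $\|m^{-1}\|_1\le4/3$. So Theorem 5.1 applies.

Suppose that $(\cdot,\cdot)$ were such an inner product. Steps with one small nonzero weight give $\langle u,w_n\rangle(u,\tilde w_n)\ge0$ for all $u$. Hence $(u,\tilde w_n)=\gamma_n\langle u,w_n\rangle$ with $\gamma_n>0$. By symmetry, $\gamma_nA[n,k]=\gamma_kA[k,n]$. This is impossible, because $A[3,0]\ne0$ and $A[0,3]=0$. ∎

### 5.2. The Perona–Malik filter bank

Let $d=2$ and $\beta_j=\delta_{-e_j}+6\delta_0+\delta_{e_j}$. The highpass filters of [4, Example 2.7] are
$$q_j=\tfrac12(\delta_0-\delta_{e_j}),\qquad \tilde q_1=\tfrac18\beta_2*q_1,\qquad\tilde q_2=\tfrac18\beta_1*q_2 .$$
They satisfy Assumption 2.2 but not (2.3), since $\beta_1$ and $\beta_2$ are not proportional. So the pair is unstable. This does not conflict with [4, Theorem 4.13], because the dual is not canonical.

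In the Perona–Malik scheme of [4], both bands have the same weight at each pixel. The instability persists under this restriction, even with weights that do not change in time.

**Proposition 5.3.** *Let $a>0$ and $H\ge2$. Let $T$ be the step for this pair with*
$$\alpha_{1,n}=\alpha_{2,n}=a\quad\text{for } n\in\{-ke_1,-ke_2:1\le k\le H\},$$
*and all other weights zero. Then $\sup_k\|T^k\|\ge c\sqrt H$, with an absolute constant $c>0$.*

*Proof.* We may assume that $C_H=\sup_{k\ge0}\|T^k\|$ is finite. The active vectors $w_i$ are the differences along the edges of a tree that contains neither $e_1$ nor $e_2$. They are therefore linearly independent and orthogonal to $\delta_{e_1}-\delta_{e_2}$. The proof of Lemma 3.1, with the norm $\sup_{k\ge0}\|T^ku\|$, gives
$$\|f\|\le C_H\|f-v\|$$
for every multiple $f$ of $\delta_{e_1}-\delta_{e_2}$ and every combination $v$ of the active $\tilde w_i$.

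Let $\lambda=2\sqrt2-3$, so that $\lambda^2+6\lambda+1=0$. Put $J_1=7$ and $J_k=8(H+1-k)/(H-1)$ for $2\le k\le H$, and define
$$v_1=16\sum_{k=1}^H\big(J_k\tilde w_{1,-ke_1}+\lambda^k\tilde w_{2,-ke_1}\big).$$
Summing by parts in the first term and using the equation for $\lambda$ in the second, we obtain, up to an error of $\ell_2$ norm $O(H^{-1/2})$,
$$\begin{aligned}v_1&=-\beta_2*(7\delta_0+\delta_{-e_1})+(\delta_0-\delta_{e_2})*(\lambda\delta_0-\delta_{-e_1})\\&=(\lambda-42)\delta_0-7(\delta_{-e_1}+\delta_{-e_2})-\delta_{-e_1-e_2}-(7+\lambda)\delta_{e_2}.\end{aligned}$$
Let $v_2$ be obtained from $v_1$ by interchanging the two coordinates. It is also a combination of active $\tilde w_i$, and
$$v_1-v_2=(7+\lambda)(\delta_{e_1}-\delta_{e_2})+O(H^{-1/2}).$$
Taking $v=v_1-v_2$ and $f=(7+\lambda)(\delta_{e_1}-\delta_{e_2})$ gives $C_H\ge c\sqrt H$. ∎

The step $T$ acts only inside a square of side $H+O(1)$. On a grid of mesh size $h$, the best stability constant of this pair is therefore at least of order $h^{-1/2}$. For any dual satisfying (2.3) and the step size condition of Theorem 2.3, it is bounded independently of $h$.
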